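# A Dichotomy for the Inverse Principal $p$-th Root of Overlap Matrices of $s$-Type Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the inverse $p$-th root of the overlap matrix $S$ of $n$ normalized $s$-type Gaussians with arbitrary centers in $\mathbb R^3$ can be calculated with linear scaling when the condition number $\kappa$ is large. The order $p$ and the Gaussian exponents are fixed. For one exponent, the entries of $S^{-1/p}$ decay on a length of order $\sqrt{\ln\kappa}$, whose asymptotically optimal constant we determine, and accuracy $\varepsilon$ costs $n\,\mathrm{polylog}(n\kappa/\varepsilon)$ operations. For any two distinct exponents, applying $S^{-1/p}$ to a vector is, in the worst case and up to polylogarithmic factors, exactly as hard as solving an arbitrary linear system with local couplings on a three-dimensional grid. A nearly linear method for two exponents would therefore solve dense systems of polynomial condition number in nearly quadratic time. Without any complexity assumption, we also construct bases with two exponents and $\kappa=n^{O(1)}$ for which every approximate root with residual at most $1/2$ has a far-field block of rank at least $n^{2/3}/\mathrm{polylog}\,n$.

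## 1 Introduction

The inverse square root of the overlap matrix entered quantum chemistry in 1950 with Löwdin's symmetric orthogonalization [1]. It later became a building block of linear-scaling electronic structure methods [2], in which it is obtained from products of sparse matrices. Richters, Lass, Walther, Plessl and Kühne [3] unified several of these iterations for general inverse $p$-th roots and examined how their cost depends on density and condition number. They pointed out that the reduced scaling relies on truncation, although the exact root is usually a full matrix.

The main obstacle to truncation is ill-conditioning. Diffuse Gaussians in condensed matter are close to linearly dependent, and condition numbers around $10^9$ are a practical concern [4]. The general theory only guarantees that $S^{-1/p}$ decays on a length of order $\sqrt\kappa$, and a severe loss of sparsity is indeed observed [5]. Overlap matrices of Gaussians are, however, very special. One may hope that their structure admits a method whose entire cost, like the number of iterations in [3], grows only with a power of $\ln\kappa$.

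In this article, we decide for $s$-type Gaussians with arbitrary centers whether this structure helps in the worst case. With one exponent it does: the decay length is of order $\sqrt{\ln\kappa}$, and nearly linear scaling follows. Our main result is that the advantage is lost with any second exponent, however close it is to the first. Every invertible linear system with local couplings on a grid, symmetric or not, can be encoded in the positions of vacancies and impurities in a crystal. For a bounded number of unknowns per grid cell, this increases the size by a polylogarithmic factor and the condition number polynomially. The resulting statements about running time are reductions, whereas those about sparse and low-rank approximations are unconditional.

Section 2 reviews earlier results and fixes the notation. The encoding is constructed in Section 3. In Section 4, we prove the decay bounds and draw the consequences for the calculation of inverse $p$-th roots.

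## 2 Previous Work

For a symmetric positive definite matrix $S$, the iterations of [3] read

$$B_{k+1}=\tfrac1pB_k\left(pI+R_k+\dots+R_k^{q-1}\right),\qquad R_k=I-B_k^pS. \tag{1}$$

They contain Altman's hyperpower method [6] for $p=1$ and the iteration studied by Bini, Higham and Meini [7] for $q=2$. The usual justification for truncation is the following bound.

**Theorem 2.1** (Demko, Moss and Smith [8], 1984). *Let $A$ be symmetric positive definite with condition number $\kappa$, and let $A_{ij}=0$ for $|i-j|>m$. Then*

$$|(A^{-1})_{ij}|\le2\|A^{-1}\|\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{|i-j|/m}.$$

Benzi, Boito and Razouk [9] discuss the corresponding bounds for Löwdin and inverse Cholesky factors, and Rubensson et al. [10] developed a localized inverse factorization. These results are aimed at bounded condition numbers. For univariate Gaussian interpolation at well-spaced points, exponential decay was established by Schlumprecht and Sivakumar [11]. Closest to our question is the work of Laqua, Dittmer and Head-Gordon [5], who traced the loss of sparsity in diffuse basis sets to $S^{-1}$ and analyzed it for a chain with nearest-neighbor overlap.

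Slow decay alone does not exclude a fast method. For kernels that come from elliptic operators, inverses can be compressed by multiscale Cholesky factors [12] or hierarchical matrices [13] in spite of their condition. In the opposite direction, Kyng and Zhang [14] showed that some structured systems, such as those of trusses, are as hard as general ones. We follow their strategy of proving hardness by reduction, but know of no earlier result of this kind for overlap matrices.

Several of our tools are adapted from other fields. These are the exponential weights of Combes and Thomas [15], quasi-interpolation by Gaussians [16], Riesz bases of exponentials on unions of lattices [17], and three-dimensional graph layouts [18, 19]. We also use the formula

$$\lambda^{-1/p}=\frac{\sin(\pi/p)}{\pi}\int_0^\infty\frac{s^{-1/p}}{\lambda+s}\,ds,\qquad p>1. \tag{2}$$

For fixed $p$, the trapezoidal rule in $\ln s$ approximates Eq. (2) to within $\varepsilon$ for all $\lambda\ge1/\kappa$, using $O(\ln^2(2\kappa/\varepsilon))$ positive nodes and weights [20].

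We end this section with the definitions needed below. The symbol $\|\cdot\|$ denotes the Euclidean, spectral or $L^2$ norm, and $|\cdot|$ the length in $\mathbb R^3$. The positive constants $c,C$ may change from line to line and depend only on the Gaussian exponents. Operation counts may also depend on $p$. We count exact arithmetic operations, comparisons and evaluations of elementary functions. Centers are supplied with the integer parts of their coordinates, so that neighbors can be found by sorting.

**Definition 2.1.** Let $\chi_{\alpha,y}(x)=(2\alpha/\pi)^{3/4}e^{-\alpha|x-y|^2}$. A *basis* is a linearly independent family $\chi_{\alpha_j,x_j}$, $1\le j\le n$, with *exponents* $\alpha_j$ and *centers* $x_j$. With $\Phi v=\sum_jv_j\chi_{\alpha_j,x_j}$, its *overlap matrix* is $S=\Phi^*\Phi$.

Since $S$ has unit diagonal, $1\le\|S\|\le n$ and $\|S^{-1}\|\le\kappa(S)$. Moreover, $0<S_{ij}\le e^{-\alpha_{\min}|x_i-x_j|^2/2}$. The unitary Fourier transform of a basis function is

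$$\hat\chi_{\alpha,y}(k)=(2\pi\alpha)^{-3/4}e^{-|k|^2/(4\alpha)}e^{-ik\cdot y}. \tag{3}$$

**Definition 2.2.** Let $1\le w\le N$. A matrix $M\in\mathbb R^{N\times N}$ is *$w$-local* if each row and each column is assigned a *cell* in $\mathbb Z^3$ such that no cell receives more than $w$ rows or more than $w$ columns, and $M_{ij}=0$ unless the cells of row $i$ and column $j$ differ by at most one in every coordinate.

## 3 Encoding of the General Problem

In this section, we show that overlap matrices with two exponents can simulate all local matrices. The precise statement is as follows.

**Theorem 3.1.** *Let $\alpha>\beta>0$. Let $M$ be an invertible $w$-local matrix of order $N$ with $\|M\|\le1$ and $\|M^{-1}\|\le K$. Let $0<\varepsilon\le1/2$ and $L=\ln(2NK/\varepsilon)$. In $N(wL)^{O(1)}$ operations one can construct a basis of $n$ Gaussians with exponents $\alpha$ and $\beta$, and matrices $P\in\mathbb R^{N\times n}$ and $Q\in\mathbb R^{n\times N}$, such that*

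$$N\le n\le CNw^3L^3,\qquad\kappa(S)\le(2NK/\varepsilon)^C,\qquad\|PS^{-1}Q-M^{-1}\|\le\varepsilon. \tag{4}$$

*In addition, the following properties hold.*

*(a) $P$ has one nonzero entry per row and $Q$ has at most $CL^3$ per column, with $\|P\|\le1$ and $\|Q\|\le n$.*

*(b) The centers have mutual distances at least $c/\sqrt L$.*

*(c) Place each cell $y\in\mathbb Z^3$ at $ry$, for a suitable $r$ between $cw^2\sqrt L$ and $Cw^2\sqrt L$. Then every center is within $Cr$ of an occupied cell. Row $j$ of $P$ is supported within $Cr$ of the cell of column $j$ of $M$, and column $i$ of $Q$ within $Cr$ of the cell of row $i$ of $M$.*

**Remark 3.1.** The matrix $S$ is unchanged if lengths are multiplied by $\sqrt L$ and exponents are divided by $L$. In these units, the basis describes a piece of one fixed crystal with vacancies and impurities. The atoms keep a fixed minimum distance, and each carries one diffuse function whose exponent depends on its species.

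The idea of the proof is that a wide Gaussian is almost exactly a combination of the narrow Gaussians of a dense crystal. Modulo the functions that are present, it is therefore a combination of those that are missing. In this way, vacancies become equations and impurities become unknowns. The first lemma brings $M$ into a form that can be realized like this.

We call a matrix $H$ of order $N'$ an *extension* of $M$ if it is invertible, $M^{-1}$ is a submatrix of $H^{-1}$, and $\|H^{-1}\|\le(2N')^C\|M^{-1}\|$. We call $H$ a *lattice matrix* if its rows and columns are indexed by disjoint sets $V,W\subset\mathbb Z^3$, each column has at most three nonzero entries, and

$$H_{vj}\in[1,3]\ \text{ if }|v-j|=1,\qquad H_{vj}=0\ \text{ otherwise}.$$

**Lemma 3.1.** *The matrix $M$ of Theorem 3.1 has an extension $H$ of order $N'\le CNw^3$ that is a lattice matrix.*

*Proof.* We regard a linear system as a bipartite graph whose edges join each equation to the unknowns in it.

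*Step 1: splitting.* To each nonzero entry $M_{ij}$ we associate two terms $t$, with coefficients $c_t=M_{ij}+2$ and $c_t=-2$. Thus $1\le|c_t|\le3$. Each term receives two unknowns and two equations,

$$u_t-u_{t'}=0,\qquad s_t-s_{t''}-c_tu_t=0.$$

Here $t'$ is the preceding term of column $j$, and $u_{t'}$ means $x_j$ for the first term. Likewise, $t''$ is the preceding term of row $i$, and $s_{t''}$ is omitted for the first term. For the last term of row $i$ we add the equation $s_t=f_i$.

This square system is equivalent to $Mx=f$, and its graph has degrees at most three. Let $N_0$ be its order. If all right-hand sides are replaced by numbers of modulus at most one, then $|u_t-x_j|\le N_0$, and hence $|(Mx)_i|\le5N_0^2$. This bounds $x$, and then $u$ and $s$, so the system is an extension of $M$.

We put $u_t$ and its equation into the cell of column $j$, and $s_t$ and its equations into the cell of row $i$. There are $O(w^2)$ vertices per cell and $O(Nw)$ in total.

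*Step 2: subdivision.* A summand $c\,x$ of an equation can be replaced by $(-1)^kc\,x^{(k)}$, with new unknowns $x^{(1)},\dots,x^{(k)}$ and new equations

$$x+x^{(1)}=0,\quad\dots,\quad x^{(k-1)}+x^{(k)}=0.$$

This replaces an edge by a path of length $2k+1$. Subdividing any set of edges gives an extension. Indeed, if the new system has order $N'$ and right-hand sides of modulus at most one, the old unknowns solve the old system with right-hand sides of modulus at most $1+9N'$. If every $k$ has the appropriate parity, all coefficients lie in $[1,3]$.

*Step 3: drawing.* First subdivide every edge with $k=1$, keeping the new vertices in the cell of the old unknown. Color the edges with $1,2,3$ so that edges with a common vertex differ. This is done by coloring the edges at each old vertex first and the middle edges last.

For an even integer $J$ of order $w^2$, give each vertex $u$ a label $0\le a_u<J$, even for equations and odd for unknowns. We require distinct labels for vertices whose cells differ by at most two in every coordinate. It suffices to use separate ranges of labels for the 27 classes of cells modulo 3. Place $u$ at $J\cdot\mathrm{cell}(u)+(a_u,a_u,a_u)$.

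An edge from an equation $u$ to an unknown $v$ is drawn as three axis-parallel segments, where $*$ marks the coordinate that varies:

| color | first segment | second segment | third segment |
|---|---|---|---|
| 1 | $(*,u_2,u_3)$ | $(v_1,*,u_3)$ | $(v_1,v_2,*)$ |
| 2 | $(u_1,*,u_3)$ | $(u_1,v_2,*)$ | $(*,v_2,v_3)$ |
| 3 | $(u_1,u_2,*)$ | $(*,u_2,v_3)$ | $(v_1,*,v_3)$ |

Suppose that segments of two different edges meet. The cells of their endpoints then differ by at most two, so distinct endpoints differ in all three coordinates. Some coordinate is constant on both segments, and by cyclic symmetry we may take it to be the third. Its value must belong to a common endpoint of the two edges.

If that endpoint is an equation $u$, the segments are $(u_1,*,u_3)$ and one of $(*,u_2,u_3)$, $(v_1,*,u_3)$. These can meet only at $u$. If it is an unknown $v$, they are $(*,v_2,v_3)$ and one of $(*,u_2,v_3)$, $(v_1,*,v_3)$. These can meet only at $v$. Thus the drawing has no crossings.

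*Step 4: signs.* Dilate the drawing by 7. Each edge of Step 1 is now a lattice path from a point with even coordinate sum to one with odd sum, and so has some length $2k+1$. If $k$ has the wrong parity, choose a piece of the path from $y\in7\mathbb Z^3$ to $y+7e$, where $e$ is a coordinate vector, and another coordinate vector $e'$. Replace the points $y+3e$ and $y+4e$ by the detour $y+ie+e'$, $2\le i\le5$. This increases $k$ by one.

Two points of the result are at distance one only if they are consecutive on a path. Outside the detours, such points lie on a common edge of the grid $7\mathbb Z^3$, which the drawing must use. Modulo 7, points outside the detours have at least two zero coordinates, and detour points have one coordinate $0$, one equal to $1$ and one in $\{2,\dots,5\}$. By inspection, a detour point has no neighbors in the drawing other than those on its path.

Let $V$ and $W$ be the points with even and odd coordinate sum. The corresponding subdivision is a lattice matrix. It consists of $O(Nw)$ paths of length $O(w^2)$. ∎

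The second lemma provides the crystal. Its essential point is that the approximation error in (ii) is exponentially smaller than the lower bound in (i). We put $\theta=\alpha\beta/(\alpha-\beta)$. By Eq. (3), there is a constant $\gamma>0$ with

$$\chi_{\beta,z}=\gamma\int e^{-\theta|y-z|^2}\chi_{\alpha,y}\,dy. \tag{5}$$

**Lemma 3.2.** *There are a discrete periodic set $\Lambda\supset\mathbb Z^3$ and constants $a,b>0$ and $\rho>\sqrt{2b/\theta}$, all depending only on $\alpha$ and $\beta$, such that the following holds for all sufficiently small $h>0$.*

*(i) For all finitely supported $v$, $\ \big\|\sum_{y\in h\Lambda}v_y\chi_{\alpha,y}\big\|\ge e^{-a/h^2}\|v\|$.*

*(ii) For every $z\in\mathbb R^3$ there are real numbers $c_y(z)$, $y\in h\Lambda$, that vanish for $|y-z|>\rho/h$ and satisfy*

$$\Big\|\chi_{\beta,z}-\gamma h^3\sum_yc_y(z)\chi_{\alpha,y}\Big\|\le e^{-(a+b)/h^2},\qquad\big|c_y(z)-\mathbf 1_{h\mathbb Z^3}(y)\,e^{-\theta|y-z|^2}\big|\le e^{-b/h^2}.$$

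*Proof.* We use that $\sqrt3\pi<6$ and $6.2<2\pi$. Choose a large integer $m$ and a small $\nu\in(0,\theta)$ such that, with $\eta=\sqrt3\pi/m$,

$$a:=\frac{(6+\eta)^2}{4\alpha}<a':=\min\left\{\frac{6.1^2}{4(\alpha+\nu)},\ \frac{(6-\eta)^2}{4(\alpha+\nu)}+\frac1{400\theta}\right\}. \tag{6}$$

This is possible because the inequality is strict for $\eta=\nu=0$. Fix $0<b<\min\{a'-a,1/(400\theta)\}$ and $\rho=\sqrt{2a'/\nu}$.

*The crystal.* Let $G$ range over $(2\pi/m)\mathbb Z^3$ and let $\mathcal G=\{G:|G|\le6\}$. Consider the vectors $E(t)=(e^{-iG\cdot t})_{G\in\mathcal G}$. As $\mathcal G$ contains all $G$ in $[-\pi,\pi)^3$, the vectors with $t\in\{0,\dots,m-1\}^3$ are linearly independent, by the invertibility of the discrete Fourier transform. As distinct exponentials are linearly independent functions, the vectors with $t\in[0,m)^3$ span $\mathbb C^{\mathcal G}$. We can therefore extend $\{0,\dots,m-1\}^3$ to a set $\mathcal T\subset[0,m)^3$ for which $(E(t))_{t\in\mathcal T}$ is a basis of $\mathbb C^{\mathcal G}$. Put $\Lambda=\mathcal T+m\mathbb Z^3$.

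*Proof of (i).* Let $F_t(k)=\sum_{y\in t+m\mathbb Z^3}v_{hy}e^{-ik\cdot y}$, $F=\sum_{t\in\mathcal T}F_t$ and $\Omega=[-\pi/m,\pi/m)^3$. Then $F(k+G)=\sum_te^{-iG\cdot t}F_t(k)$. The choice of $\mathcal T$ and Parseval's identity give

$$\int_{|k|\le6+\eta}|F|^2\ge\int_\Omega\sum_{G\in\mathcal G}|F(k+G)|^2\,dk\ge c\sum_t\int_\Omega|F_t|^2\ge c\|v\|^2.$$

By Eq. (3), the square of the norm in (i) equals

$$(2\pi\alpha)^{-3/2}h^{-3}\int e^{-|k|^2/(2\alpha h^2)}|F(k)|^2\,dk\ge ch^{-3}e^{-2a/h^2}\|v\|^2.$$

This proves (i) for small $h$.

*Proof of (ii).* Define the wave packets

$$\psi_k=\int e^{ik\cdot y/h}e^{-\nu|y-z|^2}\chi_{\alpha,y}\,dy.$$

Eq. (3) and a Gaussian integral give

$$\|\psi_k\|=C\exp\left(-\frac{|k|^2}{4(\alpha+\nu)h^2}\right). \tag{7}$$

Let $k$ be a centered normal vector with covariance $2(\theta-\nu)h^2I$. Eq. (5) and Markov's inequality for $e^{|k|^2/(4\theta h^2)}$ yield

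$$\chi_{\beta,z}=\gamma\,\mathbb E\big[e^{-ik\cdot z/h}\psi_k\big],\qquad\Pr(|k|>0.1)\le Ce^{-1/(400\theta h^2)}. \tag{8}$$

For $m\mathbb Z^3$-periodic weights $\omega$ on $\Lambda$, put $\hat\omega_G=m^{-3}\sum_{t\in\mathcal T}\omega_te^{-iG\cdot t}$. Poisson summation gives, for every $k'\in\mathbb R^3$,

$$h^3\sum_{y\in\Lambda}\omega_ye^{ik'\cdot y}e^{-\nu|hy-z|^2}\chi_{\alpha,hy}=\sum_G\hat\omega_G\,\psi_{k'+G}. \tag{9}$$

We approximate $\psi_k$ by the left-hand side of Eq. (9) in one of two ways.

- If $|k|\le0.1$, take $k'=k$ and $\omega=\mathbf 1_{\mathbb Z^3}$. The error is the sum of $\psi_{k+G}$ over $G\in2\pi\mathbb Z^3\setminus\{0\}$. All these frequencies exceed $6.1$ in length.
- If $|k|>0.1$, write $k=k'+G_0$ with $k'\in\Omega$. Take the unique $\omega$ with $\hat\omega_G=\delta_{G,G_0}$ for all $G\in\mathcal G$. The error is $\sum_{G\notin\mathcal G}(\hat\omega_G-\delta_{G,G_0})\psi_{k'+G}$. All these frequencies exceed $6-\eta$ in length.

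Only finitely many weights occur, so $\omega$ and $\hat\omega$ are bounded. By Eq. (7), for $h\le1$ the error has norm at most $C\exp(-\sigma^2/(4(\alpha+\nu)h^2))$, where $\sigma=6.1$ in the first case and $\sigma=6-\eta$ in the second.

Insert these approximations into Eq. (8) and take real parts. By Eq. (6), we obtain an expansion of the form in (ii) with error at most $Ce^{-a'/h^2}$ and with $|c_y(z)|\le Ce^{-\nu|y-z|^2}$. Using the first rule for all $k$ would have produced exactly the coefficients $\mathbf 1_{h\mathbb Z^3}(y)e^{-\theta|y-z|^2}$. The actual coefficients therefore differ from these by at most $C\Pr(|k|>0.1)$.

Finally, discard the terms with $|y-z|>\rho/h$. This adds at most $Ce^{-\nu\rho^2/(2h^2)}=Ce^{-a'/h^2}$ to both errors. The choice of $b$ absorbs the constants for small $h$. ∎

*Proof of Theorem 3.1.* Take $H$, $V$ and $W$ from Lemma 3.1. Put $h^{-2}=C_0L$, where $C_0$ is a large constant chosen below, and

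$$\delta=e^{-b/(2h^2)},\qquad\mu=e^{-a/h^2}.$$

Until $C_0$ is chosen, the constants $c,C$ do not depend on it. Let $D$ be the largest multiple of $h$ with $\theta D^2\le b/(2h^2)$. Then $c\le Dh\le C$ and $\delta\le e^{-\theta D^2}\le C\delta$.

*Positions of the defects.* The vacancies are the points $Dv\in h\mathbb Z^3$, $v\in V$. The impurities are placed at $z_j=Dj+\zeta_j$, $j\in W$, where $(\zeta_j,\sigma_j)\in\mathbb R^3\times\mathbb R$ solves

$$2\theta D\,(v-j)\cdot\zeta_j-\sigma_j=\ln H_{vj}\qquad\text{for all }v\in V\text{ with }|v-j|=1. \tag{10}$$

These are between one and three equations. They are independent, because three distinct unit vectors are never collinear. Only finitely many sets of directions $v-j$ occur, so there is a solution with $|\zeta_j|\le Ch$ and $|\sigma_j|\le C$.

The solutions of Eq. (10) contain a line along which $\zeta_j$ varies. Let $d_0$ be the minimum distance in $\Lambda$. If $z_j$ is closer than $d_0h/4$ to $h\Lambda$, move it by $d_0h/2$ along this line. It is then at least $d_0h/4$ away from $h\Lambda$, and the bounds on $\zeta_j$ and $\sigma_j$ persist since $Dh\le C$.

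Put $d_j=\exp(\sigma_j-\theta D^2-\theta|\zeta_j|^2)$, so that $c\delta\le d_j\le C\delta$. If $|v-j|=1$, Eq. (10) gives $e^{-\theta|Dv-z_j|^2}=d_jH_{vj}$. Otherwise $|v-j|\ge\sqrt2$, and $e^{-\theta|Dv-z_j|^2}\le C\delta^2$. By Lemma 3.2 (ii), the matrix $\tilde H_{vj}=c_{Dv}(z_j)/d_j$ satisfies

$$|\tilde H_{vj}-H_{vj}|\le C\delta. \tag{11}$$

*The basis.* Let $Y$ consist of the points of $h\Lambda$ within $\rho/h$ of some $z_j$. It contains all vacancies, since $H$ has no zero row and $\rho/h>2D$. Our functions are

$$\chi_{\alpha,y}\quad(y\in Y\setminus DV),\qquad\chi_{\beta,z_j}\quad(j\in W).$$

Their number is $n=|Y|$, and $N'\le n\le CN'h^{-6}$. Let $\Phi$ be their synthesis operator, and let $\Phi_0$ be that of the functions $\chi_{\alpha,y}$, $y\in Y$, with the vacancies listed last. Lemma 3.2 gives $\|\Phi_0v\|\ge\mu\|v\|$ and

$$\Phi=\Phi_0T+\mathcal E,\qquad T=\begin{pmatrix}I&T_{12}\\0&\tilde H\Delta\end{pmatrix},\qquad\|\mathcal E\|\le\sqrt n\,\mu\delta^2. \tag{12}$$

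Here $\Delta=\operatorname{diag}(\gamma h^3d_j)$, and the entries of $T_{12}$ are bounded by $C$.

*The condition number.* Let $X$ stand for bounds of the form $C(2NK/h)^C$. As $\delta=e^{-bC_0L/2}$, we can fix $C_0$ so that $X\delta\le\varepsilon/2$ for each of the finitely many bounds $X$ that occur below.

Eq. (11) and Lemma 3.1 imply $\|\tilde H^{-1}\|\le X$ and $\|\tilde H^{-1}-H^{-1}\|\le X\delta$. Hence $\|T^{-1}\|\le X/\delta$, and Eq. (12) gives

$$\|\mathcal Ev\|\le X\delta\mu\|Tv\|,\qquad\|\Phi v\|\ge\tfrac12\mu\|Tv\|. \tag{13}$$

In particular, our functions are linearly independent, and $\kappa(S)\le X(\mu\delta)^{-2}\le e^{CL}$.

*The inverse.* Given $f\in\mathbb R^V$, put

$$\phi=\sum_{v\in V}f_v\chi_{\alpha,Dv},\qquad u=S^{-1}\Phi^*\phi,\qquad u^0=T^{-1}\binom0f.$$

Then $\Phi u$ is the orthogonal projection of $\phi$ onto the range of $\Phi$, and $\Phi u^0-\phi=\mathcal Eu^0$. By Eq. (13),

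$$\tfrac12\mu\|T(u-u^0)\|\le\|\Phi(u-u^0)\|\le\|\phi-\Phi u^0\|\le X\delta\mu\|f\|.$$

The factor $\mu$ cancels. The second block row gives $\|\tilde H\Delta u_W-f\|\le X\delta\|f\|$, where $u_W$ contains the coefficients of the impurities. Therefore

$$\|\Delta u_W-H^{-1}f\|\le X\delta\|f\|\le\tfrac\varepsilon2\|f\|.$$

Let $P$ extract from $\Delta u_W$ the original unknowns of $M$. Let the columns of $Q$ be $\Phi^*\chi_{\alpha,Dv}$, where $v$ runs through the equations that carry the original right-hand side. Since $M^{-1}$ is the corresponding submatrix of $H^{-1}$, we obtain $\|PS^{-1}Q-M^{-1}\|\le\varepsilon/2$.

The entries of $Q$ are overlaps of normalized Gaussians, and $\|S^{-1}\|\le e^{CL}$. Deleting the entries at distances larger than $C\sqrt L$ thus costs at most another $\varepsilon/2$. This proves Eq. (4). Properties (a), (b) and (c) follow from the construction, with $r=7JD$. The algorithm only has to produce the drawing, solve Eq. (10), list $Y$ and evaluate $P$ and $Q$, which takes $N(wL)^{O(1)}$ operations. ∎

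## 4 Locality and Cost

We first show that the second exponent in Theorem 3.1 is essential. We then apply the theorem to sparse and low-rank approximations, and finally to arbitrary algorithms.

### 4.1 The Case of One Exponent

For a basis with any number of exponents, let $\Gamma$ be the least constant with $\sum_\alpha\|f_\alpha\|\le\Gamma\|\sum_\alpha f_\alpha\|$ whenever each $f_\alpha$ is a combination of the basis functions with exponent $\alpha$. It measures near-dependence between different exponents only, and it equals $1$ for one exponent.

**Theorem 4.1.** *Let $\kappa(S)\le\kappa$ and $p\ge1$. Then*

$$|(S^{-1/p})_{ij}|\le\vartheta^{-1/p}\,\|S^{-1/p}\|\,e^{-|x_i-x_j|/\ell} \tag{14}$$

*holds in each of the following cases.*

*(a) The basis is arbitrary, $\vartheta=2/9$ and $\ell=4\Gamma\sqrt{\ln(3\kappa)/\alpha_{\min}}$.*

*(b) The basis has one exponent $\alpha$, the number $t>2$ solves $e^{t^2/2}=7\kappa t^2$, $\vartheta=1/(2t)$, and*

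$$\ell=\frac t{\sqrt\alpha\,\arccos(1/t)}=\frac{1+o(1)}\pi\sqrt{\frac{8\ln\kappa}\alpha}\qquad(\kappa\to\infty).$$

*The leading constant in (b) cannot be lowered, even if the prefactor in Eq. (14) is replaced by an arbitrary function of $\kappa$ and $p$.*

*Proof.* Let $e$ be a unit vector, $u=e/\ell$ and $Z=\operatorname{diag}(e^{u\cdot x_j})$. We will show that

$$v^{\mathsf T}ZSZ^{-1}v\ge\vartheta\,v^{\mathsf T}Sv\qquad\text{for all }v\in\mathbb R^n. \tag{15}$$

It follows that $\|Z(S+sI)^{-1}Z^{-1}\|\le(\vartheta\lambda_{\min}(S)+s)^{-1}$ for $s\ge0$. Taking $e$ in the direction of $x_i-x_j$ gives

$$|((S+sI)^{-1})_{ij}|\le(\vartheta\lambda_{\min}(S)+s)^{-1}e^{-|x_i-x_j|/\ell}. \tag{16}$$

This is Eq. (14) for $p=1$, and integration by Eq. (2) gives the other cases.

Consider first one exponent. Let $\xi$ be a standard normal vector, $\xi_1=\xi\cdot e$ and $F=\sum_jv_je^{i\sqrt\alpha\,\xi\cdot x_j}$. Since $S_{ij}=e^{-\alpha|x_i-x_j|^2/2}$, we have $v^{\mathsf T}Sv=\mathbb E|F|^2$. Increasing the variance of $\xi_1$ to any $t^2\ge1$ replaces $S$ by a matrix $S'$ with $0\le S'_{ij}\le S_{ij}$. Hence $\|S'\|\le\|S\|$ and

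$$\mathbb E\big[e^{(1-t^{-2})\xi_1^2/2}|F|^2\big]=t\,v^{\mathsf T}S'v\le t\kappa\,\mathbb E|F|^2. \tag{17}$$

For (b), put $\omega=\arccos(1/t)/t$. Completing the square in the entries of $ZSZ^{-1}$ gives

$$v^{\mathsf T}ZSZ^{-1}v=e^{\omega^2/2}\,\mathbb E\big[\cos(\omega\xi_1)|F|^2\big].$$

We have $\cos(\omega\xi_1)\ge1/t-2\cdot\mathbf 1_{|\xi_1|>t}$. By Eq. (17), the expectation is at least

$$\left(\frac1t-2t\kappa e^{(1-t^2)/2}\right)\mathbb E|F|^2=\frac{1-2\sqrt{\mathrm e}/7}{t}\,\mathbb E|F|^2\ge\frac1{2t}\,v^{\mathsf T}Sv.$$

For (a), write $f=\Phi v=\sum_\alpha f_\alpha$. Apply Eq. (17) with $t=\sqrt2$ to the principal submatrix belonging to each exponent. Jensen's inequality gives $\|\partial_ef_\alpha\|^2\le4\alpha\ln(3\kappa)\|f_\alpha\|^2$. Put

$$f_\alpha^\pm(x)=e^{|u|^2/(4\alpha)}f_\alpha\left(x\pm\frac u{2\alpha}\right),\qquad f^\pm=\sum_\alpha f_\alpha^\pm.$$

Completing the square shows that $(\Phi Z^{\pm1}v)(x)=e^{\pm u\cdot x}f^\pm(x)$. The left-hand side of Eq. (15) is therefore $\langle f^+,f^-\rangle$.

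The translation changes $f_\alpha$ by at most $\|f_\alpha\|/(4\Gamma)$, and $|u|^2/(4\alpha)\le1/(64\Gamma^2)$. Thus $\|f_\alpha^\pm-f_\alpha\|\le\|f_\alpha\|/(3\Gamma)$, and so $\|f^\pm-f\|\le\|f\|/3$. This yields $\langle f^+,f^-\rangle\ge(1-\frac23-\frac19)\|f\|^2$, which is Eq. (15).

For optimality, take the infinite chain with spacing $h$. Its overlap matrix is a Toeplitz operator with symbol $\Theta(\zeta)=\sum_je^{-\alpha h^2j^2/2}\zeta^j$. By Poisson summation, its condition number satisfies $\ln\kappa\sim\pi^2/(2\alpha h^2)$ as $h\to0$. Its finite sections have condition numbers at most $\kappa$, and their inverse roots converge entrywise to that of the chain.

A decay bound with length $\ell$ for all sections therefore continues $\Theta^{-1/p}$ analytically to the annulus $|\ln|\zeta||<h/\ell$, where $\Theta$ cannot vanish. But $\Theta(-e^{-\alpha h^2/2})=0$, as the terms $j$ and $-1-j$ cancel. Hence $\ell\ge2/(\alpha h)\sim\pi^{-1}\sqrt{8\ln\kappa/\alpha}$. ∎

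As a consequence, the submatrix method of Lass et al. [21], with index sets chosen by distance, has a polylogarithmic cost per basis function.

**Proposition 4.1.** *Let $\kappa(S)\le\kappa$, $0<\varepsilon\le1/2$ and $L=\ln(2n\kappa/\varepsilon)$. A unit cube contains at most $CL^3$ centers of each exponent. If there is only one exponent, a matrix $B$ with $\|B-S^{-1/p}\|\le\varepsilon$ can be calculated in $nL^{O(1)}$ operations.*

*Proof.* Suppose that a unit cube, which we center at the origin, contains $k^3+1$ centers with exponent $\alpha$. There is a unit vector $v$ supported on them that annihilates all polynomials of degree less than $k$. With $F$ as above, Taylor's formula gives $|F|\le\|v\|_1(\sqrt\alpha|\xi|)^k/k!$. Since $\mathbb E|\xi|^{2k}\le3^kk!$, we obtain $1/\kappa\le(k^3+1)(3\alpha)^k/k!$. Hence $k\le CL$.

Now assume one exponent. For column $j$, let $\mathcal I$ index the centers within $R=CL^{3/2}$ of $x_j$. Let $u_s$ be $(S_{\mathcal I\mathcal I}+sI)^{-1}e_j$, padded with zeros. The residual $(S+sI)u_s-e_j$ vanishes on $\mathcal I$. For $i\notin\mathcal I$ it is a sum of terms $S_{ik}(u_s)_k$ in which $|x_i-x_k|\ge R/2$ or $|x_k-x_j|\ge R/2$. By Eq. (16) for the submatrix, its norm is at most $\varepsilon/(2\kappa\sqrt n)$ for all $s\ge0$. By Eq. (2), or directly if $p=1$, the padded vector $S_{\mathcal I\mathcal I}^{-1/p}e_j$ is within $\varepsilon/(2\sqrt n)$ of $S^{-1/p}e_j$.

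Each submatrix has order $L^{O(1)}$. Its inverse root is obtained to the same accuracy by $O(L)$ steps of Eq. (1) with $q=2$ and $B_0=n^{-1/p}I$. Indeed, the eigenvalues of the residual start in $[0,1-1/(n\kappa)]$, and a step maps $\lambda$ to $1-(1-\lambda)(1+\lambda/p)^p\in[0,\lambda^2]$. ∎

### 4.2 The Case of Two Exponents

With two exponents, even a start matrix for Eq. (1) with residual $1/2$ may have to be nonlocal, and low-rank compression of the far field does not repair this. The same is true for every other orthogonalization.

**Theorem 4.2.** *Let $\alpha>\beta>0$. For every sufficiently large integer $m$ there is a basis with exponents $\alpha$ and $\beta$, whose centers form a set of diameter $\mathcal D$, such that*

$$m^3\le n\le Cm^3\ln^3m,\qquad\kappa(S)\le m^C,\qquad\mathcal D\ge cm,$$

*and the following holds for all integers $p\ge1$. If $B\in\mathbb R^{n\times n}$ satisfies $\|I-B^pS\|\le1/2$, then there are two half-spaces at distance at least $c\mathcal D/(p\ln m)$ such that the block of $B$ with rows in one and columns in the other has rank at least $cm^2/(p\ln m)$. The same conclusion, with $p=2$, holds if $\|I-B^{\mathsf T}SB\|\le1/2$.*

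For fixed $p$, the rank is at least $n^{2/3}/\mathrm{polylog}\,n$, and the range of $B$ is at least a fixed positive power of $\kappa(S)$.

*Proof.* Let $M$ be the $1$-local matrix of the system

$$\tfrac12(x_{ijk}-x_{i-1,j,k})=f_{ijk},\qquad1\le i,j,k\le m,\qquad x_{0jk}=0.$$

Then $\|M\|\le1$ and $\|M^{-1}\|\le2m$. The block of $M^{-1}$ from the face $i=1$ to the face $i=m$ is $2I$, of order $m^2$.

Apply Theorem 3.1 with $\varepsilon=1/2$, and let $Q_1$ and $P_1$ be the parts of $Q$ and $P$ that belong to these two faces. By property (c), their supports are separated by at least $c\mathcal D$ in the first coordinate. By Eq. (4) and property (a), $P_1XQ_1$ is invertible whenever $\|X-S^{-1}\|\le1/n$.

Let $\tilde S$ be obtained from $S$ by deleting the entries at distances larger than $C\sqrt{\ln m}$. Since $\|B^p\|\le\frac32\|S^{-1}\|\le m^C$, we can arrange that $R=I-B^p\tilde S$ has norm at most $2/3$ and that $\|\tilde S^{-1}-S^{-1}\|\le1/(2n)$. One hyperpower step of order $q=\lceil C\ln m\rceil$ gives

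$$X=(I+R+\dots+R^{q-1})B^p=(I-R^q)\tilde S^{-1},\qquad\|X-S^{-1}\|\le1/n.$$

The vector $XQ_1f$ is the $q$-th iterate of $u\mapsto u+B^p(Q_1f-\tilde Su)$, starting from $u=0$. This takes $pq$ multiplications by $B$ and $q$ by $\tilde S$.

Put $d=c\mathcal D/(p\ln m)$. Let $k$ be the largest rank of a block of $B$ between two half-spaces that are orthogonal to the first axis and at distance $d$. At each multiplication by $B$, we can impose at most $k$ linear conditions on $f$ so that the support advances by at most $d$ along this axis. On a subspace of codimension at most $pqk$, the total advance is then at most $q(pd+C\sqrt{\ln m})$. If the constant in $d$ is small and $m$ is large, the support of $P_1$ is not reached. Since $P_1XQ_1$ is invertible, $pqk\ge m^2$.

In the second case, use $BB^{\mathsf T}$ in place of $B^p$. Here $\|B\|^2\le\frac32\|S^{-1}\|$ and $\|B^{-1}\|^2\le2\|S\|$. Since $R=B(I-B^{\mathsf T}\tilde SB)B^{-1}$, we can arrange that $\|R^q\|\le\sqrt{3\kappa(S)}\,(2/3)^q$. The rest of the argument is unchanged. ∎

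### 4.3 General Matrices and Applications

Theorem 4.2 concerns particular ways to represent the root. Our last result applies to all algorithms, including those that never form it.

**Theorem 4.3.** *Fix $\alpha>\beta>0$, an integer $p\ge1$ and a real number $\tau\ge1$. The following statements are equivalent.*

*(i) Given a basis with exponents in $\{\alpha,\beta\}$, a bound $\kappa\ge\kappa(S)$, a vector $g$ and $0<\varepsilon\le1/2$, one can calculate $S^{-1/p}g$ to within $\varepsilon\|g\|$ in $n^\tau\,\mathrm{polylog}(n\kappa/\varepsilon)$ operations.*

*(ii) Given a $w$-local matrix $M$ of order $N$ with $\|M\|\le1$, a bound $K\ge\|M^{-1}\|$, a vector $f$ and $0<\varepsilon\le1/2$, one can calculate $M^{-1}f$ to within $\varepsilon\|f\|$ in $N^\tau w^{O(1)}\,\mathrm{polylog}(NK/\varepsilon)$ operations.*

*If they hold, then for every real matrix $A$ of order $m$ with $z$ nonzero entries, $\|A\|\le1$ and $\|A^{-1}\|\le K$, one can calculate $A^{-1}f$ to within $\varepsilon\|f\|$ in*

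$$\min\{m^{2\tau},z^{3\tau/2}\}\cdot\mathrm{polylog}(mK/\varepsilon)$$

*operations.*

*Proof.* Assume (i). Construct $S$, $P$ and $Q$ by Theorem 3.1 with accuracy $\varepsilon/2$. Apply the algorithm $p$ times in succession to $Qf$, and then apply $P$. The errors of these calls are amplified by at most a polynomial in $NK/\varepsilon$, so inverse polynomial accuracy suffices. This proves (ii).

Assume (ii), and let $L=\ln(2n\kappa/\varepsilon)$. The quadrature of Eq. (2) reduces the task to $O(L^2)$ systems with matrices $(S+sI)/(n+s)$, $s\ge0$; for $p=1$ there is just one. These matrices have norm at most one, and their inverses have norm at most $n\kappa$. The weights with which the solutions are combined are positive and have a bounded sum, as one sees by applying the quadrature at $\lambda=n$. Delete the entries at distances larger than $C\sqrt L$, and take cubes of that side length as cells. By Proposition 4.1, the resulting matrices are $w$-local with $w=L^{O(1)}$. This proves (i).

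For the last assertion, it suffices to construct $O(1)$-local extensions of $A$ of orders $O(m^2)$ and $O(z^{3/2})$ with bounded norm, and to rescale them. Steps 1 and 2 of Lemma 3.1 produce extensions of bounded norm without using locality.

For the first extension, apply Step 1 to all $m^2$ entries of $A$, including the zeros. Put the unknowns and equations belonging to $A_{ij}$ into the cell $(i,j,0)$, and $x_j$ into $(1,j,0)$.

For the second, apply Step 1 to the nonzero entries and route the edges in the manner of [19]. Place the equations and unknowns in the cells of a horizontal square of side $k=O(\sqrt z)$, at most one of each per cell. Give every edge a height in $\{1,\dots,6k\}$, such that two edges have different heights if their equations share the second coordinate or their unknowns share the first. A greedy choice works, since the degrees are at most three.

Lead each edge from its equation up to its height, along the first axis, along the second axis, and down to its unknown. Each cell is met by at most six vertical and two horizontal segments. Subdividing by Step 2, once per visited cell, gives an $O(1)$-local extension of order $O(z^{3/2})$. ∎

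**Remark 4.1.** Statement (ii) involves neither $p$ nor the exponents. The admissible values of $\tau$ are therefore the same for the inverse, for Löwdin's factor and for all higher roots, and for every pair $\alpha\ne\beta$.

**Remark 4.2.** For polynomial condition numbers, $\tau=1$ would solve dense systems in nearly quadratic time. Any $\tau<4/3$ would solve systems with $O(m)$ nonzero entries in subquadratic time. To our knowledge, neither has been achieved; the sparse solver of Peng and Vempala [22], for instance, has an exponent above two.

## 5 Conclusion

For $s$-type Gaussians with arbitrary centers, the worst-case difficulty of the inverse $p$-th root changes between one exponent and two. With one exponent, the decay length is of order $\sqrt{\ln\kappa}$, the uniform chain is asymptotically the worst geometry, and the cost is nearly linear. With any two exponents, the problem is equivalent to the solution of general local linear systems in three dimensions. In that case, short-range and far-field low-rank approximations can fail already at polynomial condition numbers. Theorem 4.1 (a) identifies the near-dependence between different exponents as the only possible source of such long ranges.

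The hard bases are specially constructed, with one function per center, and we have not optimized the power in Eq. (4). They do not show that typical molecules are hard, and they do not cover bases in which every center must carry both exponents. They do show that a guarantee of nearly linear scaling for all ill-conditioned Gaussian bases would entail a nearly quadratic solver for dense linear systems.
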